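\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\spn}{spn}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Bounds on spans of derivatives]{Bounds on Spans of Derivatives of Polynomials: A Proof of Robinson's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Robinson's conjecture of 1964: among polynomials of degree $n$ with all roots in a given interval, the span of the $k$-th derivative is largest when the roots are divided as equally as possible between the two end points. The same polynomial is shown to be extremal for every even or odd differential operator with constant real coefficients that preserves real roots in degree $n$. It also maximizes the sum of the $r$ largest roots minus the sum of the $r$ smallest. We deduce the best factor by which $k$ differentiations contract the diameter and the perimeter of the convex hull of the roots of a complex polynomial. Lower bounds for the spread of a complex matrix in terms of traces follow.
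\end{abstract}

\thanks{AMS classification 26C10, 30C15, 15A42, 60E15}
\keywords{Span, Polynomial, Derivative, Central moments, Majorization, Jacobi polynomials, Gauss--Lucas theorem, Spread}
\maketitle

\section{Introduction}

Let $x_1,\dots,x_n$ be numbers in $[m,M]$, $m<M$, with mean $\overline{x}$ and central moments $m_j=\frac1n\sum_i(x_i-\overline{x})^j$. Throughout, $\nu=\lfloor n/2\rfloor$. The exact form of Popoviciu's inequality \cite{pop} for $n$ numbers is
\begin{equation}\label{e:pop}
m_2\le \frac{\nu(n-\nu)}{n^2}(M-m)^2 .
\end{equation}
Equality holds when $\nu$ of the numbers lie at one end of the interval and the rest at the other end. We call such a configuration \emph{balanced}. In their work on spreads of matrices and spans of polynomials, Sharma, Kumar, Saini and Devi \cite{sksd} found that the balanced configuration also maximizes $m_4+3m_2^2$. For $m_4$ alone they obtained
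\begin{equation}\label{e:m4}
m_4\le\max_{1\le j\le n-1}\frac{j(n-j)(n^2-3nj+3j^2)}{n^4}(M-m)^4 ,
\end{equation}
and here the extremal configuration is unbalanced already for $n=4$.

There is an older question which asks for an analogue of \eqref{e:pop} with any number of moments. The span $\spn(f)$ of a polynomial $f$ is the largest distance between two of its roots. If $f(t)=\prod_i(t-x_i)$, then the roots of $f^{(n-2)}$ are $\overline{x}\pm\sqrt{m_2/(n-1)}$. So \eqref{e:pop} says that the balanced configuration maximizes $\spn(f^{(n-2)})$. In general $\spn(f^{(n-d)})$ is a function of $m_2,\dots,m_d$. Robinson \cite{rob} asked for the maximum of $\spn(f^{(k)})$ for all $n$ and $k$. The problem is trivial unless
\begin{equation}\label{e:range}
k+2\le n\le 2k+1,
\end{equation}
since $f^{(k)}$ has at most one root for smaller $n$, and can vanish at both $m$ and $M$ for larger $n$. In the range \eqref{e:range} he showed that the roots of an extremal polynomial lie at the end points, and he conjectured that they are balanced. To our knowledge the conjecture has remained open. Convexity and symmetry do not decide it, since $m_4$ has both properties.

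The corresponding minimum problem was studied by Meir and Sharma \cite{ms}. The best general upper bound known to us is due to Ravichandran \cite[Lemma 6.1]{rav}, who proved by the barrier method that
\begin{equation}\label{e:rav}
\spn(f^{(k)})\le \frac{2\sqrt{k(n-k)}}{n}\,(M-m)\qquad\text{for }k\ge n/2,
\end{equation}
and applied this to a quantitative Gauss--Lucas theorem. For $k=n-2$ and large $n$, the bound \eqref{e:rav} exceeds the true maximum by a factor close to $2\sqrt2$.

We shall use three known results.
\begin{enumerate}
\item[(A)] \emph{The Grace--Walsh--Szeg\H{o} theorem} \cite{rs,wal}. If $\Phi(y_1,\dots,y_n)$ is a symmetric polynomial, affine in each variable, and the $y_i$ lie in an open half-plane, then $\Phi(y_1,\dots,y_n)=\Phi(y,\dots,y)$ for some $y$ in that half-plane.
\item[(B)] \emph{The Helton--Vinnikov theorem} \cite{hv}, in the form given in \cite{lpr}. Let $h(t,s,u)$ be a real form of degree $d$ with $h(1,0,0)=1$, whose roots in $t$ are real for all real $s,u$. Then $h=\det(tI-sV-uX)$ for some real symmetric $d\times d$ matrices $V$ and $X$.
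\item[(C)] \emph{Ky Fan's inequalities} \cite[Chapters II and III]{bha}. The sum of the $r$ largest eigenvalues is a convex function of a Hermitian matrix. If $X$ and $V$ are Hermitian, the sum of the $r$ largest real parts of eigenvalues of $X+iV$ is at most the sum of the $r$ largest eigenvalues of $X$.
\end{enumerate}

We prove Robinson's conjecture by showing that the span of the derivative, which is convex in the \emph{positions} of the roots, is concave in the \emph{number} of roots placed at one end point. The argument works for every differential operator with constant real coefficients that preserves real roots. Its two ingredients are an identity of Tur\'an type (Theorem \ref{t:id}, below) and an inequality for the roots of certain rational equations (Theorem \ref{t:rat}). The latter also extends an inequality of Schur (Corollary \ref{c:schur}). Together they give the concavity of every sum of largest roots (Theorem \ref{t:conc}), and hence the extremality of the balanced configuration for even and odd operators (Theorem \ref{t:main}). We then obtain the conjecture with all cases of equality (Theorem \ref{t:rob}) and extend it to complex roots (Corollary \ref{c:complex}). Section 3 contains applications to matrices (Theorems \ref{t:spd} and \ref{t:free}). Section 4 contains two best possible quantitative forms of the Gauss--Lucas theorem (Theorems \ref{t:per} and \ref{t:disc}).

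\section{Main Results}

Fix $n$ and write $f_x(t)=\prod_{i=1}^n(t-x_i)$ for $x\in\mathbb{C}^n$. Let $D=d/dt$ and
\[
T=c_kD^k+c_{k+1}D^{k+1}+\dots+c_nD^n,\qquad c_j\in\mathbb{R},\quad c_k\ne0,
\]
where $k\geq 0$ and $d=n-k\ge2$. The polynomial $g(t)=Tt^n$ has degree $d$ and determines $T$. We multiply $T$ by a constant so that $g$ is monic. Then every $Tf_x$ is monic of degree $d$.

We call $T$ \emph{admissible} if all roots of $g$ are real, and \emph{symmetric} if $g$ is even or odd. The second condition means that all derivatives occurring in $T$ have orders of the same parity. The operator $D^k$ has both properties. So do $e^{-aD^2}$, $\cos aD$ and $\sin aD$ for $a>0$.

Let $e_j$ be the $j$-th elementary symmetric polynomial and put $\Phi=\sum_j j!\,c_j\,e_{n-j}$. Then
\begin{equation}\label{e:pol}
Tf_x(t)=\Phi(t-x_1,\dots,t-x_n)\quad\text{and}\quad\Phi(y,\dots,y)=g(y).
\end{equation}
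If $T$ is admissible and $x$ is real, (A) shows that $Tf_x$ has only real roots. Thus the admissible operators are exactly those which preserve real roots in degree $n$, a result of Walsh \cite{wal}.

For a polynomial $F$ of degree $d$ whose roots have real parts $y_1\ge\dots\ge y_d$, put $S_r(F)=y_1+\dots+y_r$. For $1\le r\le d/2$, put
\begin{equation}\label{e:w}
w_r(F)=\sum_{i=1}^r(y_i-y_{d+1-i})=S_r(F)+S_{d-r}(F)-S_d(F).
\end{equation}
When the roots are real, $w_1(F)=\spn(F)$. Finally, let
\[
Q_p(t)=T\left[(t-1)^p(t+1)^{n-p}\right],\qquad p=0,1,\dots,n.
\]

The following lemma collects facts that are essentially known. The convexity is contained in \cite{bgls}. For $T=D$ the inequality for real parts is due to Pereira \cite{per} and Malamud \cite{mal}, and for $T=D^k$ it is in \cite{rav}. The use of (B) to transfer eigenvalue inequalities to roots goes back to Gurvits \cite{gur}.

\begin{lemma}\label{l:pencil}
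Let $T$ be admissible and $x,v\in\mathbb{R}^n$. There are real symmetric $d\times d$ matrices $X$ and $V$, with $\|V\|\le\max_i|v_i|$, such that
\begin{equation}\label{e:pencil}
Tf_{x+sv}(t)=\det(tI-X-sV)\qquad(s,t\in\mathbb{C}).
\end{equation}
Consequently $S_r(Tf_x)$ and $w_r(Tf_x)$ are convex functions of $x\in\mathbb{R}^n$, the function $S_d(Tf_x)$ is affine, and
\begin{equation}\label{e:re}
S_r(Tf_{x+iv})\le S_r(Tf_x),\qquad w_r(Tf_{x+iv})\le w_r(Tf_x).
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\Phi$ has degree $d$, and its part of degree $d$ is $e_d/\binom nd$. Hence
\[
h(t,s,u)=u^d\,\Phi\Big(\frac{t-sv_1}{u}-x_1,\dots,\frac{t-sv_n}{u}-x_n\Big)
\]
is a form of degree $d$ with $h(1,0,0)=1$. Let $s,u$ be real. For $u\neq0$ the roots of $h$ in $t$ are real by \eqref{e:pol}. They are also real for $u=0$, since $h(t,s,0)$ is a multiple of $f_{sv}^{(k)}(t)$. Now (B) with $u=1$ gives \eqref{e:pencil}. Taking $u=0$ and $s=1$, we see that the eigenvalues of $V$ are the roots of $f_v^{(k)}$, and Rolle's theorem gives the bound on $\|V\|$. The remaining assertions follow from (C), the linearity of the trace and \eqref{e:w}.
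\end{proof}

\begin{theorem}\label{t:id}
Let $T$ be admissible, let $1\le p\le n-1$, and let $b_1,\dots,b_d$ be the roots of $Q_p$. Then
\begin{equation}\label{e:id}
Q_{p-1}Q_{p+1}=Q_p^2\,(1-\psi),
\end{equation}
where
\begin{equation}\label{e:psi}
\psi(t)=\sum_{i}\frac{\alpha_i}{(t-b_i)^2}+\sum_{i<j}\frac{\beta_{ij}}{(t-b_i)^2(t-b_j)^2},\qquad \alpha_i,\ \beta_{ij}\ge0 .
\end{equation}
If $T$ is a multiple of $D^k$, then
\begin{equation}\label{e:psiD}
\psi(t)=\frac{1}{p(n-p)}\sum_i\frac{1-b_i^2}{(t-b_i)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $q=n-p$. Let $v$ have its first $p$ entries equal to $1$ and its last $q$ entries equal to $-1$, and put $W(t,s)=Tf_{v+sv}(t)$. By \eqref{e:pol}, $W$ is the value of $\Phi$ when the first $p$ variables equal $\xi=t-1-s$ and the last $q$ variables equal $\eta=t+1+s$. We compute $(\partial_s^2-\partial_t^2)\log W$ at $s=0$, for large real $t$, in two ways.

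Write $\Phi,\Phi_1,\Phi_n,\Phi_{1n}$ for the values at $s=0$ of $\Phi$ and of its partial derivatives in the first and last variables. Since $\Phi$ is symmetric and affine in each variable,
\[
Q_p=\Phi,\qquad Q_{p-1}=\Phi+2\Phi_1,\qquad Q_{p+1}=\Phi-2\Phi_n .
\]
Adding $2$ to the first variable and $-2$ to the last only interchanges their values. Therefore $2\Phi_1-2\Phi_n-4\Phi_{1n}=0$, and so
\[
Q_p^2-Q_{p-1}Q_{p+1}=4(\Phi_1\Phi_n-\Phi\,\Phi_{1n}).
\]
We have $\partial_s^2-\partial_t^2=-4\partial_\xi\partial_\eta$. At $s=0$ we also have $\partial_\xi W=p\Phi_1$, $\partial_\eta W=q\Phi_n$ and $\partial_\xi\partial_\eta W=pq\Phi_{1n}$. It follows that
\begin{equation}\label{e:first}
(\partial_s^2-\partial_t^2)\log W\Big|_{s=0}=pq\Big(1-\frac{Q_{p-1}Q_{p+1}}{Q_p^2}\Big).
\end{equation}

On the other hand, Lemma \ref{l:pencil} gives $W=\det(tI-X-sV)$ with $\|V\|\le1$. After an orthogonal change of basis, $X=\operatorname{diag}(b_1,\dots,b_d)$. With $G=(tI-X)^{-1}$, the left side of \eqref{e:first} equals
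\[
\tr G^2-\tr (GVGV)=\sum_i\frac{1-\sum_jV_{ij}^2}{(t-b_i)^2}+\sum_{i<j}V_{ij}^2\Big(\frac1{t-b_i}-\frac1{t-b_j}\Big)^2 .
\]
Since $\sum_jV_{ij}^2\le\|V\|^2\le1$, this proves \eqref{e:id} and \eqref{e:psi}, with
\[
pq\,\alpha_i=1-\sum_jV_{ij}^2,\qquad pq\,\beta_{ij}=V_{ij}^2(b_i-b_j)^2 .
\]
If $T$ is a multiple of $D^k$, then $W=\prod_i(t-(1+s)b_i)$ by homogeneity. We may then take $V=X$, which gives \eqref{e:psiD}.
\end{proof}

\noindent The identity \eqref{e:id} with \eqref{e:psiD} resembles Skovgaard's expansion of the Tur\'an expression for Bessel functions \cite{sko}. We next show what the form \eqref{e:psi} implies for the roots.

\begin{theorem}\label{t:rat}
Let $b_1>\dots>b_d$, let $Q(t)=\prod_i(t-b_i)$, and let $\psi$ have the form \eqref{e:psi}. Suppose that the polynomial $R=Q^2(1-\psi)$ has only real roots, and that $R(b_i)\ne0$ for all $i$. Then
\begin{equation}\label{e:rat}
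S_{2r}(R)\le 2S_r(Q),\qquad r=1,\dots,d.
\end{equation}
\end{theorem}

\begin{proof}
For $0<\tau\le1$ put $R_\tau=Q^2(1-\tau\psi)$. As $\psi(t)=O(t^{-2})$ at infinity, $R_\tau$ is monic of degree $2d$ and
\begin{equation}\label{e:sum}
S_{2d}(R_\tau)=2S_d(Q).
\end{equation}
So we may assume that $r<d$.

We first locate the roots. Since $R(b_i)\ne0$, the function $\psi$ tends to $+\infty$ at every $b_i$, and the roots of $R$ are the solutions of $\psi=1$. Each nonzero term in \eqref{e:psi} has a logarithm with positive second derivative. Hence $\psi''>0$ away from the poles, and each gap $(b_{i+1},b_i)$ contains at most two roots of $R$, counted with multiplicity. On each of the two unbounded intervals $\psi'\ne0$, and there is exactly one simple root. As $R$ has $2d$ real roots, every gap contains two of them.

Let $0<\tau<1$. At a root of $R$ we have $\tau\psi<1$. So $R_\tau$ has two roots in every gap, one on each side of the roots of $R$ in that gap. It has one more root in each unbounded interval, and this accounts for all its roots $u_1,\dots,u_{2d}$. Fix a root $a$ of $R$ in $(b_{r+1},b_r)$. Then exactly $2r$ of the $u_j$ exceed $a$.

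For real $\delta$ we have $\int_{-\infty}^\infty(\log|\delta+iy|-\log|y|)\,dy=\pi|\delta|$. Applying this to the factors of $1-\tau\psi=R_\tau/Q^2$ and using \eqref{e:sum}, we get
\begin{equation}\label{e:int}
\begin{split}
\frac1\pi\int_{-\infty}^\infty\log|1-\tau\psi(a+iy)|\,dy&=\sum_{j=1}^{2d}|u_j-a|-2\sum_{j=1}^d|b_j-a|\\
&=2\big(S_{2r}(R_\tau)-2S_r(Q)\big).
\end{split}
\end{equation}
By \eqref{e:psi}, $|\psi(a+iy)|\le\psi(a)=1$, and $\psi(a+iy)$ is integrable in $y$. We may therefore expand the logarithm and integrate term by term. The left side of \eqref{e:int} becomes
\begin{equation}\label{e:series}
-\frac1\pi\sum_{l=1}^\infty\frac{\tau^l}{l}\re\int_{-\infty}^\infty\psi(a+iy)^l\,dy .
\end{equation}

We claim that each integral in \eqref{e:series} is nonnegative. For real $\delta\ne0$,
\[
\frac1{(\delta+iy)^2}=\int_{\{s:\ \delta s>0\}}|s|\,e^{-\delta s}e^{-iys}\,ds .
\]
Thus $(a-b_j+iy)^{-2}$ is the Fourier transform of a nonnegative, bounded, continuous and integrable function. This class of functions is closed under convolution and under linear combinations with nonnegative coefficients. So $\psi(a+iy)^l$ is the Fourier transform of a function $\rho_l$ in the class. By Fourier inversion its integral is $2\pi\rho_l(0)\ge0$, as claimed.

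It follows from \eqref{e:int} and \eqref{e:series} that $S_{2r}(R_\tau)\le2S_r(Q)$. Letting $\tau\to1$ gives \eqref{e:rat}.
\end{proof}

\noindent Schur \cite{sch} proved that the largest roots of the successive derivatives of a polynomial with real roots form a concave sequence. Leake and Ryder \cite{lr} proved a related submodular inequality for largest roots and conjectured extensions to sums of roots. Theorem \ref{t:rat} gives such an extension of Schur's inequality.

\begin{corollary}\label{c:schur}
If $f$ has degree $n$ and only real roots, then
\[
S_r(f)+S_r(f'')\le2S_r(f'),\qquad r=1,\dots,n-2 .
\]
\end{corollary}

\begin{proof}
By continuity we may assume that the roots of $f$ are simple. Let $\overline{x}$ be their mean and let $b_i$ be the roots of $f'$. Then
\[
\frac{f(t)}{f'(t)}=\frac{t-\overline{x}}n-\sum_i\frac{a_i}{t-b_i},\qquad a_i=-\frac{f(b_i)}{f''(b_i)}>0 .
\]
Differentiation gives $\frac{n}{n-1}ff''=(f')^2\big(1-\frac n{n-1}\sum_ia_i(t-b_i)^{-2}\big)$. Apply Theorem \ref{t:rat} and note that $S_r(f)+S_r(f'')\le S_{2r}(ff'')$.
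\end{proof}

\begin{theorem}\label{t:conc}
For every admissible $T$ we have
\begin{equation}\label{e:conc}
S_r(Q_{p-1})+S_r(Q_{p+1})\le2S_r(Q_p),\qquad 1\le p\le n-1,\quad 1\le r\le d,
\end{equation}
with equality for $r=d$.
\end{theorem}

\begin{proof}
Suppose first that the roots of $Q_p$ are simple and that none of them is a root of $Q_{p-1}Q_{p+1}$. Theorems \ref{t:id} and \ref{t:rat} give
\[
S_r(Q_{p-1})+S_r(Q_{p+1})\le S_{2r}(Q_{p-1}Q_{p+1})\le2S_r(Q_p),
\]
with equality for $r=d$ by \eqref{e:sum}. By continuity of the roots, it remains to show that the supposition holds for a dense set of admissible operators.

Write $(t-1)^p(t+1)^{n-p}=E_p(D)t^n$, where $E_p(D)=1-\frac{2p-n}{n}D+\cdots$. Since $T$ commutes with $D$, we have $Q_p=E_p(D)g$. The supposition says that $\Delta(g)\ne0$, where $\Delta$ is the discriminant of $Q_p$ times the resultant of $Q_p$ and $Q_{p-1}Q_{p+1}$. This is a polynomial in the coefficients of the monic polynomial $g$.

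We check that $\Delta$ is not identically zero. For this purpose $g$ need not have real roots. The operator $E_p(D)$ is a bijection on the monic polynomials of degree $d$, and
\[
Q_{p\pm1}=E_{p\pm1}(D)E_p(D)^{-1}Q_p=\Big(1\mp\frac2nD+\cdots\Big)Q_p ,
\]
with coefficients independent of $g$. Choose $g$ so that $Q_p(t)=\prod_{j=1}^d(t-jL)$. Then $Q_{p\pm1}(jL)=\mp\frac2nQ_p'(jL)+O(L^{d-2})$ as $L\to\infty$, while $Q_p'(jL)$ is a nonzero multiple of $L^{d-1}$. So $\Delta(g)\ne0$ for large $L$.

The real monic polynomials with $d$ distinct real roots form an open set, which is dense among those with only real roots. A nonzero polynomial $\Delta$ cannot vanish on any nonempty open subset of it. This proves the required density.
\end{proof}

\begin{theorem}\label{t:main}
Let $T$ be admissible and let $1\le r\le d/2$. The sequence
\[
\omega_p=w_r\big(T[(t-M)^p(t-m)^{n-p}]\big),\qquad p=0,\dots,n,
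\]
is concave. If $f$ has degree $n$ and all its roots lie in the strip $m\le\re z\le M$, then $w_r(Tf)\le\max_p\omega_p$. If $T$ is also symmetric, then
\begin{equation}\label{e:main}
w_r(Tf)\le w_r\big(T[(t-M)^\nu(t-m)^{n-\nu}]\big).
\end{equation}
\end{theorem}

\begin{proof}
Translations commute with $T$, and a dilation replaces $T$ by an operator with the same properties. So we may take $[m,M]=[-1,1]$. Then $\omega_p=w_r(Q_p)$, which is concave by \eqref{e:w} and Theorem \ref{t:conc}.

Let $x\in[-1,1]^n$ consist of the real parts of the roots of $f$. By \eqref{e:re}, $w_r(Tf)\le w_r(Tf_x)$. The right side is convex in $x$, so its maximum over the cube is attained at a vertex. That maximum is $\max_p\omega_p$.

If $T$ is symmetric, then $Q_{n-p}(t)=(-1)^dQ_p(-t)$, and hence $\omega_{n-p}=\omega_p$. A concave sequence with this symmetry is largest at $p=\nu$.
\end{proof}

\noindent Symmetry cannot be dropped in \eqref{e:main}. For $T=1-D$ and $1\le p\le n-2$,
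\[
Q_p(t)=(t-1)^{p-1}(t+1)^{n-p-1}(t^2-nt+n-1-2p).
\]
The smallest root is $-1$ and the largest root increases strictly with $p$. So the balanced configuration does not maximize the span when $n\ge6$.

\medskip
From now on $T$ is a multiple of $D^k$, unless stated otherwise. Let $\lambda_p$ be the largest root of $Q_p$. The smallest root is then $-\lambda_{n-p}$. Define
\begin{equation}\label{e:sigma}
\sigma_{n,k}=\tfrac12\spn(Q_\nu)=\tfrac12(\lambda_\nu+\lambda_{n-\nu}).
\end{equation}
By Leibniz's rule, $Q_p$ is a multiple of
\[
\sum_{j=0}^d\binom pj\binom{n-p}{d-j}(t-1)^j(t+1)^{d-j}=2^dP_d^{(k-p,\,p-d)}(t),
\]
where $P_d^{(\alpha,\beta)}$ is the Jacobi polynomial. In particular, for even $n$ in the range \eqref{e:range}, $\sigma_{n,k}$ is the largest root of $P_{n-k}^{(\alpha,\alpha)}$ with $\alpha=k-n/2$. The next theorem is Robinson's conjecture.

\begin{theorem}\label{t:rob}
Let $k+2\le n\le2k+1$, and let $f$ be a polynomial of degree $n$ with all its roots in $[m,M]$. Then
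\begin{equation}\label{e:rob}
\spn(f^{(k)})\le\sigma_{n,k}\,(M-m).
\end{equation}
Equality holds if and only if $\nu$ roots of $f$ lie at one end point and $n-\nu$ at the other.
\end{theorem}

\begin{proof}
The inequality is \eqref{e:main} with $r=1$, and balanced polynomials give equality. For the converse take $[m,M]=[-1,1]$. We first show that
\begin{equation}\label{e:strict}
\lambda_{\nu-1}+\lambda_{\nu+1}<2\lambda_\nu\quad\text{and}\quad\lambda_{\nu+1}\ne\lambda_\nu .
\end{equation}
For $n=3$ we have $k=1$ and $(\lambda_0,\lambda_1,\lambda_2)=(-1,\frac13,1)$, so \eqref{e:strict} holds.

Let $n\ge4$, so that $2\le\nu\le k$. By Rolle's theorem, $Q_\nu(1)\ne0$, the multiplicity of $-1$ as a root of $Q_\nu$ is $\max(d-\nu,0)$, and the other $\min(d,\nu)\ge2$ roots are simple and lie in $(-1,1)$. These other roots are the poles of the function $\psi$ in \eqref{e:psiD} for $p=\nu$, and the largest of them is $\lambda_\nu$. By \eqref{e:id}, every root of $Q_{\nu-1}Q_{\nu+1}$ other than $-1$ is a solution of $\psi=1$. This applies to $\lambda_{\nu\pm1}$, because the mean of the roots of $Q_p$ is $(2p-n)/n$, which exceeds $-1$ for $p\ge1$. In particular $\lambda_{\nu+1}\ne\lambda_\nu$.

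The equation $\psi=1$ has exactly one solution $\lambda_\nu+\delta$ with $\delta>0$, and it is a simple root of $Q_{\nu-1}Q_{\nu+1}$. Since $\psi$ has a second pole, and all its other poles lie to the left of $\lambda_\nu$,
\[
\psi(\lambda_\nu-s)>\psi(\lambda_\nu+s)\ge1\qquad\text{for }0<s\le\delta .
\]
So all other solutions are smaller than $\lambda_\nu-\delta$. At most one of $\lambda_{\nu-1},\lambda_{\nu+1}$ equals $\lambda_\nu+\delta$, and \eqref{e:strict} follows.

By \eqref{e:conc} and \eqref{e:strict}, the symmetric concave sequence $\omega_p=\lambda_p+\lambda_{n-p}$ satisfies $\omega_{\nu-1}+\omega_{\nu+1}<2\omega_\nu$. Its maximum is therefore attained only at $p=\nu$ and $p=n-\nu$.

Now let $x\in[-1,1]^n$ give equality in \eqref{e:rob}. The convex function $\spn(f_x^{(k)})$ is then constant on the smallest face of the cube containing $x$. On the vertices of a face of dimension $j$, the number $p$ of entries equal to $1$ takes $j+1$ different values. So either $x$ is a balanced vertex, or $n$ is odd and the face is an edge whose ends have $p=\nu$ and $p=\nu+1$.

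Suppose that the second case occurs. Along the edge, $Tf_x=(1-\theta)Q_\nu+\theta Q_{\nu+1}$ with $0\le\theta\le1$. The largest root is convex in $\theta$, the smallest is concave, and their difference is constant. Hence the largest root is affine, and equals $(1-\theta)\lambda_\nu+\theta\lambda_{\nu+1}$. Eliminating $\theta$, we find that
\[
(t-\lambda_{\nu+1})Q_\nu(t)=(t-\lambda_\nu)Q_{\nu+1}(t)
\]
on an interval, and thus identically. As $d\ge2$, it follows that $Q_\nu$ and $Q_{\nu+1}$ have the same smallest root. Their smallest roots are $-\lambda_{\nu+1}$ and $-\lambda_\nu$, so this contradicts \eqref{e:strict}.
\end{proof}

\noindent The proof shows that $0<\sigma_{n,k}<1$ in the range \eqref{e:range}. For $k=n-2$ we have $\sigma_{n,n-2}^2=4\nu(n-\nu)/(n^2(n-1))$, and \eqref{e:rob} is \eqref{e:pop}. For even $n$, differentiation of $(t^2-1)^{n/2}$ gives
\begin{equation}\label{e:values}
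\begin{aligned}
\sigma_{n,n-3}^2&=\frac3{n-1}&&(n\ge6),\\
\sigma_{n,n-4}^2&=\frac1{n-1}\bigg(3+\sqrt{\frac{6(n-4)}{n-3}}\,\bigg)&&(n\ge8).
\end{aligned}
\end{equation}
For $k\geq2$, the constant $\sigma_{2k,k}$ is the largest root of the Legendre polynomial of degree $k$.

\begin{example}
Let $n=6$ and $k=3$. The spans of $Q_0,Q_1,Q_2,Q_3$ are
\[
0,\qquad 1,\qquad 1+1/\sqrt5\approx1.4472,\qquad 2\sqrt{3/5}\approx1.5492 .
\]
The last number is the maximum over all sextics with roots in $[-1,1]$. The bound \eqref{e:rav} gives $2$.
\end{example}

\begin{corollary}\label{c:complex}
Let $k+2\le n\le2k+1$. Every complex polynomial $f$ of degree $n$ satisfies
\begin{equation}\label{e:complex}
\spn(f^{(k)})\le\sigma_{n,k}\spn(f).
\end{equation}
Equality holds if and only if $f(t)=c(t-a)^\nu(t-b)^{n-\nu}$ for some $a,b,c\in\mathbb{C}$.
\end{corollary}

\begin{proof}
Rotate the plane so that two roots of $f^{(k)}$ at the greatest distance lie on a horizontal line. Let $x$ consist of the real parts of the roots of $f$. By \eqref{e:re} and \eqref{e:rob},
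\[
\spn(f^{(k)})=w_1(f^{(k)})\le\spn(f_x^{(k)})\le\sigma_{n,k}\spn(f_x)\le\sigma_{n,k}\spn(f).
\]
Suppose that equality holds and $\spn(f)>0$. By Theorem \ref{t:rob}, the roots of $f$ lie on two vertical lines at distance $\spn(f)$, with $\nu$ roots on one and $n-\nu$ on the other. Two roots on different lines are at distance at most $\spn(f)$, so their imaginary parts agree. Hence $f$ has the stated form. The converse follows by an affine change of variable.
\end{proof}

\section{Bounds for spreads of matrices}

The spread $\spd(A)$ of a complex $n\times n$ matrix $A$ is the span of its characteristic polynomial. Put $B=A-\frac{\tr A}{n}I$ and $s_j=\tr B^j$. When the eigenvalues are real, \eqref{e:pop} gives the bound
\begin{equation}\label{e:ws}
\spd(A)^2\ge\frac{n}{\nu(n-\nu)}\,s_2 ,
\end{equation}
see \cite{ws}. Bounds involving $s_4$, again for real eigenvalues, are obtained in \cite{sksd}. To use more traces, define
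\[
\chi_d(t)=\frac{d!}{n!}\,D^{n-d}\det(tI-B).
\]
By Newton's identities, $\chi_d$ depends only on $n$ and $s_2,\dots,s_d$. With $(n)_j=n(n-1)\cdots(n-j+1)$, the first cases are
\begin{gather*}
\chi_2=t^2-\frac{s_2}{(n)_2},\qquad \chi_3=t^3-\frac{3s_2}{(n)_2}\,t-\frac{2s_3}{(n)_3},\\
\chi_4=t^4-\frac{6s_2}{(n)_2}\,t^2-\frac{8s_3}{(n)_3}\,t+\frac{3s_2^2-6s_4}{(n)_4}.
\end{gather*}

\begin{theorem}\label{t:spd}
For every complex $n\times n$ matrix $A$ and $2\le d\le(n+1)/2$, we have
\begin{equation}\label{e:spd}
\spd(A)\ge\frac{\spn(\chi_d)}{\sigma_{n,n-d}} .
\end{equation}
Equality holds if and only if $A$ has a single eigenvalue, or has two eigenvalues of algebraic multiplicities $\nu$ and $n-\nu$.
\end{theorem}

\begin{proof}
Apply Corollary \ref{c:complex} to $\det(tI-B)$ with $k=n-d$.
\end{proof}

\noindent For $d=2$ this is \eqref{e:ws} with $|s_2|$ in place of $s_2$. For a given matrix with real eigenvalues, \eqref{e:spd} may be weaker than the bounds in \cite{sksd}. It needs no assumption on the eigenvalues.

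\begin{example}
Let $A$ be the direct sum of two cyclic permutation matrices of order $3$, so that $\spd(A)=\sqrt3$. Here $s_2=0$, and the case $d=2$ gives no information. Since $s_3=6$, we have $\chi_3=t^3-\frac1{10}$. From \eqref{e:values} and \eqref{e:spd} we get $\spd(A)\ge\sqrt5\cdot10^{-1/3}>1.0378$.
\end{example}

\noindent Operators other than $D^k$ arise from sums of matrices. For Hermitian $n\times n$ matrices $A$ and $H$, let
\[
\chi_{A,H}(t)=\int\det(tI-A-UHU^*)\,dU ,
\]
where $dU$ is the normalized Haar measure on the unitary group. Marcus, Spielman and Srivastava \cite{mss} proved that $\chi_{A,H}=T\det(tI-A)$, where $T$ is the differential operator with constant coefficients for which $Tt^n=\det(tI-H)$.

\begin{theorem}\label{t:free}
Let $A$ and $H$ be Hermitian, with $mI\le A\le MI$. Suppose that $H$ and $-H$ have the same characteristic polynomial. Let $A_0$ be diagonal, with $\nu$ entries $M$ and $n-\nu$ entries $m$. Then
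\[
w_r(\chi_{A,H})\le w_r(\chi_{A_0,H}),\qquad 1\le r\le n/2 .
\]
In particular, $\spn(\chi_{A,H})\le\spn(\chi_{A_0,H})$.
\end{theorem}

\begin{proof}
The polynomial $\det(tI-H)$ has real roots and is even or odd. So $T$ is admissible and symmetric, and \eqref{e:main} applies.
\end{proof}

\section{Bounds for the roots of derivatives of a complex polynomial}

Let $K(f)$ be the convex hull of the roots of $f$. The Gauss--Lucas theorem says that $K(f^{(k)})\subseteq K(f)$. Ravichandran \cite{rav} asked how fast these sets shrink, and he estimated them by projecting the roots onto lines. Corollary \ref{c:complex} gives the exact answer for the diameter. We now give it for the widths, the perimeter and the radius of an enclosing disc. The perimeter of a segment is understood to be twice its length.

\begin{theorem}\label{t:per}
Let $k+2\le n\le2k+1$, and let $f$ be a complex polynomial of degree $n$. In every direction, the width of $K(f^{(k)})$ is at most $\sigma_{n,k}$ times the width of $K(f)$. The perimeter of $K(f^{(k)})$ is at most $\sigma_{n,k}$ times the perimeter of $K(f)$. The constant is best possible in both statements.
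\end{theorem}

\begin{proof}
After a rotation, the first statement is \eqref{e:main} for $D^k$ and $r=1$. By Cauchy's formula the perimeter of a compact convex set is the integral of its width over the directions in $[0,\pi)$, and this gives the second statement. Equality holds in both for $(t-1)^\nu(t+1)^{n-\nu}$.
\end{proof}

\noindent A set of diameter $2\sigma$ need not lie in a disc of radius $\sigma$. So the next result requires more than the bound on widths, and we use the concavity of $\lambda_p$ once more. Put
\[
\gamma_{n,k}=\frac n2\,(\lambda_{\nu+1}-\lambda_\nu).
\]

\begin{theorem}\label{t:disc}
Let $k+2\le n\le2k+1$, and let $C\subset\mathbb{C}$ be a compact convex set with $C=-C$. Let $f$ be a polynomial of degree $n$ whose roots lie in $C$ and have mean $\mu$. Then
\begin{equation}\label{e:disc}
K(f^{(k)})\subseteq\gamma_{n,k}\,\mu+\sigma_{n,k}\,C .
\end{equation}
For each such $C\ne\{0\}$, the factor $\sigma_{n,k}$ cannot be reduced, whatever translation is used.
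\end{theorem}

\begin{proof}
Write $\sigma=\sigma_{n,k}$ and $\gamma=\gamma_{n,k}$. By Theorem \ref{t:conc}, the points $(p,\lambda_p)$ lie on or below the line through $(\nu,\lambda_\nu)$ and $(\nu+1,\lambda_{\nu+1})$. By \eqref{e:sigma}, this line has height $\sigma$ at $p=n/2$. Hence $\lambda_p\le\sigma+\gamma(2p-n)/n$ for all $p$. In other words, the inequality
\begin{equation}\label{e:lin}
S_1(f_x^{(k)})\le\sigma+\gamma\,\overline{x}
\end{equation}
holds at the vertices of $[-1,1]^n$. Its left side is convex and its right side is affine, so it holds on the whole cube.

Let $z_1,\dots,z_n$ be the roots of $f$, and let $\zeta$ be a root of $f^{(k)}$. Fix a real $\theta$ and a number $h>\max_{z\in C}\re(e^{i\theta}z)$. Since $C=-C$, we have $h>0$, and the numbers $x_j=\re(e^{i\theta}z_j)/h$ lie in $[-1,1]$. Apply \eqref{e:re} and \eqref{e:lin} to the polynomial with roots $e^{i\theta}z_j/h$. This gives
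\[
\re\big(e^{i\theta}(\zeta-\gamma\mu)\big)\le\sigma h .
\]
As $\theta$ and $h$ are arbitrary and $C$ is closed and convex, $\zeta-\gamma\mu\in\sigma C$.

Finally, let $z_0$ be a point of $C$ of largest modulus, and take $f(t)=(t-z_0)^\nu(t+z_0)^{n-\nu}$. Then $\spn(f^{(k)})=2\sigma|z_0|$, which is the diameter of $\sigma C$. So no translate of a smaller multiple of $C$ contains the roots of $f^{(k)}$.
\end{proof}

\noindent In particular, in the range \eqref{e:range}, if the roots of $f$ lie in a disc of radius $1$, then the roots of $f^{(k)}$ lie in a disc of radius $\sigma_{n,k}$. No smaller radius suffices for all such $f$.

\begin{thebibliography}{99}

\bibitem{bgls} H. H. Bauschke, O. G\"uler, A. S. Lewis and H. S. Sendov, Hyperbolic polynomials and convex analysis, \emph{Canad. J. Math.} 53 (2001), 470--488.

\bibitem{bha} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

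\bibitem{gur} L. Gurvits, Combinatorics hidden in hyperbolic polynomials and related topics, arXiv:math/0402088.

\bibitem{hv} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.

\bibitem{lr} J. Leake and N. Ryder, On the further structure of the finite free convolutions, arXiv:1811.06382.

\bibitem{lpr} A. S. Lewis, P. A. Parrilo and M. V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.

\bibitem{mal} S. M. Malamud, Inverse spectral problem for normal matrices and the Gauss--Lucas theorem, \emph{Trans. Amer. Math. Soc.} 357 (2005), 4043--4064.

\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} 182 (2022), 807--848.

\bibitem{ms} A. Meir and A. Sharma, Span of derivatives of polynomials, \emph{Amer. Math. Monthly} 74 (1967), 527--531.

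\bibitem{per} R. Pereira, Differentiators and the geometry of polynomials, \emph{J. Math. Anal. Appl.} 285 (2003), 336--348.

\bibitem{pop} T. Popoviciu, Sur les \'equations alg\'ebriques ayant toutes leurs racines r\'eelles, \emph{Mathematica} 9 (1935), 129--145.

\bibitem{rs} Q. I. Rahman and G. Schmeisser, \emph{Analytic Theory of Polynomials}, Oxford University Press, 2002.

\bibitem{rav} M. Ravichandran, Principal submatrices, restricted invertibility and a quantitative Gauss--Lucas theorem, arXiv:1609.04187.

\bibitem{rob} R. M. Robinson, On the spans of derivatives of polynomials, \emph{Amer. Math. Monthly} 71 (1964), 504--508.

\bibitem{sch} I. Schur, Zwei S\"atze \"uber algebraische Gleichungen mit lauter reellen Wurzeln, \emph{J. Reine Angew. Math.} 144 (1914), 75--88.

\bibitem{sksd} R. Sharma, R. Kumar, R. Saini and P. Devi, Bounds on spreads of matrices related to fourth central moment. II, arXiv:1907.07869.

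\bibitem{sko} H. Skovgaard, On inequalities of the Tur\'an type, \emph{Math. Scand.} 2 (1954), 65--73.

\bibitem{wal} J. L. Walsh, On the location of the roots of certain types of polynomials, \emph{Trans. Amer. Math. Soc.} 24 (1922), 163--180.

\bibitem{ws} H. Wolkowicz and G. P. H. Styan, Bounds for eigenvalues using traces, \emph{Linear Algebra Appl.} 29 (1980), 471--506.

\end{thebibliography}

\end{document}
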